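\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{Slepian-Type Inequalities for Bayesian Bandits with Dependent Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian bandits whose arms have monotone likelihood ratios, as in one-parameter exponential families, but whose parameters are dependent. Under geometric discounting, if the prior satisfies a negative regression condition, then the Gittins rule computed from the marginal priors earns at least the optimal value of the bandit with independent arms. The Gittins rule is therefore exactly maximin over all such priors with given marginals. Examples include normal priors with nonpositive covariances, Dirichlet priors and random permutations. Both hypotheses are sharp. For finitely supported priors, the regression condition is necessary if the guarantee is to hold for all reward families. Among decreasing discount sequences, independence is least favorable for all reward families and all numbers of arms if and only if the sequence is geometric from its second term on. For two arms, independence is least favorable among reverse regular priors under every decreasing discount sequence. For two normal arms, the value decreases in the prior covariance as long as the covariance does not exceed the smaller prior variance.
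\end{abstract}

\section{Introduction}
An experimenter faces $k$ arms and pulls one of them at each stage. The observation $Z_t$ at stage $t$ is also the reward, and the aim is to make $E\sum_t a_tZ_t$ large, where $A=(a_1,a_2,\ldots)$ is a discount sequence. Arm $i$ is governed by an unknown parameter $\theta_i$, and $(\theta_1,\ldots,\theta_k)$ has a prior $\pi$. The maximum expected payoff is called the value and is denoted by $V(\pi;A)$.

Much of the exact theory of this problem assumes that the $\theta_i$ are independent. Under geometric discounting it is then optimal to pull an arm with the largest Gittins index (Gittins and Jones 1974; Gittins 1979). Gittins and Wang (1992) and, for all exponential families and discount sequences, Yu (2011) showed that prior uncertainty is valuable: at a fixed prior mean, lowering the weight of a conjugate prior improves the arm. These results describe how the value depends on the marginals of an independent prior. This paper asks how it depends on the dependence.

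If the parameters were revealed at the outset, the answer for normal priors would be given by the inequality of Slepian (1962), by which $E\max_i\theta_i$ increases as covariances decrease; see also Vitale (2000). In a bandit the parameters must be learned, dependence changes what each pull reveals, and the index theorem no longer applies. Optimal strategies are known for special dependent priors (Feldman 1962; Rodman 1978; Keener 1985), and algorithms have been designed for clustered or correlated arms (Pandey, Chakrabarti and Agarwal 2007; Ryzhov, Powell and Frazier 2012). The closest comparison theorem we know is that of Rinott and Samuel-Cahn (1987), who showed that a form of negative dependence raises the value of an optimal stopping problem; Qiu and Singla (2022) give related inequalities for submodular optimization. In a stopping problem each variable is seen once, exactly, and in a fixed order. A bandit arm is seen through noise, and may be left and resumed many times.

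Write $\pi^\otimes$ for the product of the marginals of $\pi$. Our dependence condition is the following.
\begin{enumerate}
\item[(N)] For every $i$ and all $u_j\in(-\infty,\infty]$, the probability $P(\theta_j\leq u_j \mbox{ for all } j\neq i\,|\,\theta_i=s)$ increases in $s$.
\end{enumerate}
For arms with monotone likelihood ratios and geometric discounting, the main result (Theorem~\ref{main}) says that under (N) the Gittins rule for $\pi^\otimes$, which ignores the dependence altogether, earns at least $V(\pi^\otimes;A)$. So the index theorem survives negative dependence in an exact form: the Gittins rule is maximin, and independence is least favorable. One consequence is a Slepian inequality for bandit values. Another is that the Bayes value becomes a guarantee at a fixed parameter vector whenever the prior matches the empirical distribution of that vector.

Section~2 fixes the model and collects two lemmas, and Section~3 proves the main result. Section~4 shows that (N) cannot be weakened for finitely supported priors. Section~5 identifies the decreasing discount sequences for which the comparison always holds, and shows that for a finite undiscounted horizon and nonnegative means it holds up to a factor of two. Sections~6 and 7 treat two arms, where geometric discounting is not needed. Section~8 mentions open questions.

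\section{Preliminaries}
The words increasing and decreasing are used in the weak sense. Discount sequences are nonnegative and summable. Given $\theta=(\theta_1,\ldots,\theta_k)$, all observations are independent, and those from arm $i$, denoted $X^i_1,X^i_2,\ldots$, have density $f_i(x|\theta_i)$ relative to a $\sigma$-finite measure on $\mathbf{R}$. The parameters are real. We assume throughout that $E|X^i_1|<\infty$ under the prior, and that each family has {\it monotone likelihood ratio} (MLR):
\begin{equation}
\label{mlr}
f_i(x|s)f_i(x'|s')\geq f_i(x'|s)f_i(x|s'),\quad x\leq x',\ s\leq s'.
\end{equation}
This covers all natural exponential families. It also covers {\it revealing} arms, whose parameter takes finitely many values and whose observation is an increasing function of the parameter. Different arms may have different families. By (\ref{mlr}), $X_1^i$ is stochastically increasing in $\theta_i$, so its conditional mean $m_i(\theta_i)$ is increasing.

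Let $G_i$ be the marginal prior of $\theta_i$. We write $J(S,\pi;A)$ for the expected payoff of a strategy $S$, so that $V(\pi;A)=\sup_S J(S,\pi;A)$. Note that
\begin{equation}
\label{cont}
|V(\pi;A)-V(\pi;A')|\leq E\max_i|m_i(\theta_i)|\sum_t|a_t-a'_t|.
\end{equation}
We discard the null set of histories at which the posterior, or its predictive mean, is undefined. We also discard the $G_i$-null set of parameter values under which such histories have positive probability.

Condition (N) is required for some version of the conditional distribution, on a set of $G_i$-measure one. It is implied by negative dependence through stochastic ordering (Block, Savits and Shaked 1985). Condition (P) is defined in the same way with ``decreases'' in place of ``increases.'' A decreasing function with values in $[0,1]$ is a mixture of indicators of lower half-lines. Hence (N) implies that
\begin{equation}
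\label{prod}
E\Big[\prod_{j\neq i}g_j(\theta_j)\,\Big|\,\theta_i=s\Big]\ \mbox{increases in $s$ whenever the $g_j$ are decreasing and } 0\leq g_j\leq 1,
\end{equation}
and (P) implies the reverse. Here are three examples.
\begin{enumerate}
\item[(i)] A normal prior satisfies (N) if all covariances between different arms are nonpositive, and (P) if they are all nonnegative. Given $\theta_i=s$, the other coordinates are a fixed normal vector plus $s$ times the vector of regression coefficients.
\item[(ii)] A Dirichlet prior satisfies (N). Given $\theta_i=s$, the other coordinates are $1-s$ times a fixed Dirichlet vector.
\item[(iii)] A uniformly random permutation of a fixed vector satisfies (N). Raising $\theta_i$ from $s$ to $s'$ replaces one copy of $s'$ by $s$ among the values left for the other arms.
\end{enumerate}

For the rest of this section consider a single arm, and drop the label $i$. For priors $F,F'$ with densities $p,p'$ relative to a common measure, $F\leq_{\rm lr}F'$ means $p(s)p'(s')\geq p(s')p'(s)$ for $s\leq s'$. This implies the usual stochastic order. By (\ref{mlr}) the relation is preserved if $F$ is updated with $x$ and $F'$ with some $x'\geq x$.

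Fix $\beta\in(0,1)$. The Gittins index of a prior $F$ is
$$\Lambda(F)=\sup_{\tau\geq 1}\frac{E\sum_{n<\tau}\beta^n m(\theta)}{E\sum_{n<\tau}\beta^n},$$
where $\tau\leq\infty$ ranges over stopping times of the observations and sums start at $n=0$. Allowing independent randomization does not change the supremum. The first lemma is standard; compare Yu (2011, Section~3).

\begin{lemma}
\label{couple}
Suppose $F\leq_{\rm lr}F'$. The observation sequences under $F$ and $F'$ can be generated from the same i.i.d.\ uniform variables, one for each pull, so that the posterior means of $m(\theta)$ satisfy $M_n\leq M'_n$ for all $n\geq 0$. In particular $\Lambda(F)\leq\Lambda(F')$.
\end{lemma}
\begin{proof}
Generate each observation by the quantile transform of its predictive distribution. If the current posteriors are ordered by $\leq_{\rm lr}$, then the predictive distributions are stochastically ordered. So the next observations are ordered, and hence so are the next posteriors. For the last claim, a stopping time for the first sequence is a randomized stopping time for the second.
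\end{proof}

Let $\mathcal{F}_n$ be generated by the first $n$ observations of the arm, and let $\Lambda_n$ be the index of the posterior obtained from $G$ and these observations. Following Weber (1992), define the {\it prevailing charge} for pull number $n+1$ by
$$c_n=\min_{0\leq l\leq n}\Lambda_l.$$
Since $|\Lambda_n|\leq E[\,|m(\theta)|\,|\,\mathcal{F}_n]/(1-\beta)$, we have $\sum_n\beta^nE|c_n|<\infty$. This justifies the interchanges of sums and integrals below. Put
$$T(\lambda)=\#\{n: c_n>\lambda\},\qquad \bar{T}(\lambda)=\#\{n: c_n\geq\lambda\},$$
and adopt the convention $\beta^\infty=0$.

\begin{lemma}
\label{charge}
\begin{enumerate}
\item For each $\lambda$, both $E[\beta^{T(\lambda)}|\theta=s]$ and $E[\beta^{\bar{T}(\lambda)}|\theta=s]$ decrease in $s$.
\item If $H(s,\lambda)$ is bounded, measurable and increasing in $s$, then
\begin{equation}
\label{surplus}
E\sum_{n\geq 0}\beta^n\,(m(\theta)-c_n)\,H(\theta,c_n)\geq 0.
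\end{equation}
Equality holds if $H$ does not depend on $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
The posterior increases in $\leq_{\rm lr}$ with each observation. By Lemma~\ref{couple}, $\Lambda_n$, and hence $T(\lambda)$ and $\bar T(\lambda)$, are increasing functions of the observations. Given $\theta=s$ the observations are independent and stochastically increasing in $s$. This proves Part~1.

For Part 2 we use the fact that the supremum defining the index is attained at the first time the index falls strictly below its starting value (Gittins 1979; Varaiya, Walrand and Buyukkoc 1985). Let $\tau_0=0$ and $\tau_{l+1}=\min\{n>\tau_l:\Lambda_n<\Lambda_{\tau_l}\}$. Then $c_n=\Lambda_{\tau_l}$ for $\tau_l\leq n<\tau_{l+1}$, and on $\{\tau_l<\infty\}$,
$$E\Big[\sum_{\tau_l\leq n<\tau_{l+1}}\beta^n(m(\theta)-c_n)\,\Big|\,\mathcal{F}_{\tau_l}\Big]=0.$$
Multiplying by $h(\Lambda_{\tau_l})$ and summing over $l$ gives
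\begin{equation}
\label{fair}
E\sum_{n\geq0}\beta^n(m(\theta)-c_n)h(c_n)=0
\end{equation}
for every bounded measurable $h$. This is the equality case.

In general, by (\ref{fair}) we may add a constant to $H$ and assume $H\geq 0$. Let $h(\lambda)$ be the $G$-essential supremum over $s$ of $H(s,\lambda)1\{m(s)\leq\lambda\}$. It is measurable in $\lambda$, being a limit of $L^p(G)$ norms. If $m(s)\leq\lambda$ then $H(s,\lambda)\leq h(\lambda)$, outside a $G$-null set of $s$. If $m(s)>\lambda$ then $s$ exceeds every $s_0$ with $m(s_0)\leq\lambda$, so $H(s,\lambda)\geq h(\lambda)$. Thus for each $\lambda$,
$$(m(s)-\lambda)\,(H(s,\lambda)-h(\lambda))\geq 0\quad\mbox{for $G$-almost all } s.$$
The charge $c_n$ is $\mathcal{F}_n$-measurable, and the posterior given $\mathcal{F}_n$ is absolutely continuous with respect to $G$. So this inequality holds almost surely at $(s,\lambda)=(\theta,c_n)$, and (\ref{surplus}) follows from (\ref{fair}).
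\end{proof}

\section{Geometric discounting}
Let $A_\beta=(1,\beta,\beta^2,\ldots)$ with $0<\beta<1$. The {\it marginal Gittins rule} $S^*$ computes the index of arm $i$ from $G_i$ and the observations of arm $i$ alone. It pulls an arm with the largest index, and breaks ties in favor of the smallest label. By the index theorem (Gittins and Jones 1974; Varaiya, Walrand and Buyukkoc 1985),
\begin{equation}
\label{index}
J(S^*,\pi^\otimes;A_\beta)=V(\pi^\otimes;A_\beta).
\end{equation}

\begin{theorem}
\label{main}
Suppose the arms have MLR. If $\pi$ satisfies {\rm (N)}, then
\begin{equation}
\label{ineq}
V(\pi;A_\beta)\geq J(S^*,\pi;A_\beta)\geq V(\pi^\otimes;A_\beta).
\end{equation}
If $\pi$ satisfies {\rm (P)}, then $J(S^*,\pi;A_\beta)\leq V(\pi^\otimes;A_\beta)$.
\end{theorem}

The proof starts from Weber's (1992) split of the payoff into charges and surpluses. Under independence each surplus has mean zero. Under dependence it does not, and Lemma~\ref{charge} determines its sign.

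\begin{proof}
We first describe the order of the pulls. The rule $S^*$ always pulls the arm with the largest current charge, with ties going to the smallest label. To see this, argue by induction that every arm other than the one just pulled has index equal to its charge. If the same is true of the arm just pulled, the two descriptions agree. Otherwise its index exceeds its charge and no charge has changed, so both descriptions select it again.

Each sequence $(c^i_n)_{n\geq0}$ is decreasing, so $S^*$ merges these sequences in decreasing order. Put $T_{ij}=\bar T_j$ for $j<i$ and $T_{ij}=T_j$ for $j>i$. Pull number $n+1$ of arm $i$ takes place at stage
$$n+1+\sum_{j\neq i}T_{ij}(c^i_n),$$
and never takes place if this is infinite. If $C_t$ is the charge of the pull made at stage $t$, then $C_t>\lambda$ if and only if $t\leq\sum_jT_j(\lambda)$. Therefore
$$\sum_t\beta^{t-1}Z_t=Q+\sum_{i=1}^kR_i,$$
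where
\begin{align*}
Q&=\sum_t\beta^{t-1}C_t=\frac{1}{1-\beta}\int_{-\infty}^\infty\Big(1\{\lambda\geq0\}-\prod_j\beta^{T_j(\lambda)}\Big)\,{\rm d}\lambda,\\
R_i&=\sum_{n\geq0}\beta^n(X^i_{n+1}-c^i_n)\prod_{j\neq i}\beta^{T_{ij}(c^i_n)}.
\end{align*}
The formula for $Q$, a pathwise form of the product formula of Whittle (1980), follows from $C_t=\int(1\{C_t>\lambda\}-1\{\lambda<0\})\,{\rm d}\lambda$. These identities hold whatever the prior. Assume now that $\pi$ satisfies (N).

{\it The charges.} Fix $\lambda$ and let $g_j(s)=E[\beta^{T_j(\lambda)}|\theta_j=s]$, which is decreasing by Lemma~\ref{charge}. The arms are independent given $\theta$, so $E\prod_j\beta^{T_j(\lambda)}=E\prod_jg_j(\theta_j)$. By (\ref{prod}), the conditional mean of $\prod_{j>i}g_j(\theta_j)$ given $\theta_i$ is increasing. An increasing and a decreasing function of $\theta_i$ have nonpositive covariance, so
$$E\prod_{j\geq i}g_j(\theta_j)\leq Eg_i(\theta_i)\;E\prod_{j>i}g_j(\theta_j).$$
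Applying this for $i=1,\ldots,k-1$ gives $E\prod_jg_j(\theta_j)\leq\prod_jEg_j(\theta_j)$. Hence $EQ$ is at least as large under $\pi$ as under $\pi^\otimes$.

{\it The surpluses.} Define
$$H_i(s,\lambda)=E\Big[\prod_{j\neq i}E\big[\beta^{T_{ij}(\lambda)}\big|\theta_j\big]\,\Big|\,\theta_i=s\Big].$$
By Part 1 of Lemma~\ref{charge} and (\ref{prod}), $H_i$ increases in $s$. Given $\theta_i$, the observations of arm $i$ are independent of those of all other arms, and $X^i_{n+1}$ is independent of $c^i_n$. Thus
$$ER_i=E\sum_{n\geq0}\beta^n(m_i(\theta_i)-c^i_n)H_i(\theta_i,c^i_n).$$
The right side involves only the joint law of $\theta_i$ and its own observations, so Part 2 of Lemma~\ref{charge} applies and gives $ER_i\geq0$. Under $\pi^\otimes$ the corresponding $H_i$ does not depend on $s$, and $ER_i=0$.

It follows that $J(S^*,\pi;A_\beta)\geq J(S^*,\pi^\otimes;A_\beta)$, and (\ref{index}) yields (\ref{ineq}). Under (P) the covariance inequality is reversed, and Lemma~\ref{charge} applies to $-H_i$.
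\end{proof}

Since $\pi^\otimes$ itself satisfies (N), Theorem~\ref{main} and (\ref{index}) exhibit a saddle point.

\begin{corollary}
\label{saddle}
Let $\mathcal{N}$ be the set of priors that satisfy {\rm (N)} and have marginals $G_1,\ldots,G_k$. For MLR arms,
$$\max_S\inf_{\pi\in\mathcal{N}}J(S,\pi;A_\beta)=\min_{\pi\in\mathcal{N}}V(\pi;A_\beta)=V(G_1\otimes\cdots\otimes G_k;A_\beta),$$
and the maximum is attained by $S^*$.
\end{corollary}

For independent conjugate priors, the value decreases in each prior weight when the prior means are fixed (Yu 2011, Theorem~2 and the remark following it, which covers $k$ arms and summable discounts). Combining this with Theorem~\ref{main} gives the Slepian inequality promised in the introduction.

\begin{corollary}
\label{slepian}
Let observations from arm $i$ be ${\rm N}(\theta_i,1)$. Suppose $\Sigma_{ij}\leq0$ for $i\neq j$ and $\Sigma_{ii}\geq v_i>0$ for all $i$. Then for every mean vector $\mu$,
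$$V({\rm N}(\mu,\Sigma);A_\beta)\geq V({\rm N}(\mu,{\rm diag}(v_1,\ldots,v_k));A_\beta).$$
\end{corollary}

Example (iii) of Section~2 gives a statement in which the parameters are not random.

\begin{corollary}
\label{freq}
Suppose all arms have the same MLR family. Fix a parameter vector, and let $G$ be the empirical distribution of its $k$ entries. Label the arms at random, and run the Gittins rule with prior $G$ for each arm. The expected payoff at the fixed parameter vector is at least $V(G\otimes\cdots\otimes G;A_\beta)$.
\end{corollary}

This is a bandit analogue of Hoeffding's (1963) comparison between sampling with and without replacement.

{\bf Remark.} The statement under (P) concerns the rule $S^*$. It says that an experimenter who treats positively dependent arms as independent cannot earn more on average than the independent model predicts. It makes no claim about $V(\pi;A_\beta)$, since an optimal strategy can use one arm to learn about another.

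\section{Necessity of the dependence condition}
Condition (N) asks for more than negative correlation or negative orthant dependence. The next result shows that, for finitely supported priors, it is exactly what the guarantee requires.

\begin{theorem}
\label{necessary}
Let $\pi$ have finite support and let $0<\beta<1$. Then $J(S^*,\pi;A_\beta)\geq V(\pi^\otimes;A_\beta)$ holds for every choice of MLR families if and only if $\pi$ satisfies {\rm (N)}.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{main}. Suppose (N) fails, say for $i=1$. Then there are an event $B=\{\theta_j\leq u_j\mbox{ for all }j\neq1\}$ and consecutive support points $s<s'$ of $G_1$ such that
$$b\equiv P(B|\theta_1=s)>P(B|\theta_1=s')\equiv b'.$$
For $j\neq1$, let arm $j$ yield $-1$ if $\theta_j\leq u_j$ and $+1$ otherwise. Let $\mathcal{J}$ be the set of these arms that yield $+1$ with positive probability. It is not empty, and the initial indices of its arms lie in $(-1,1)$. Fix $\lambda_*>-1$ below all of them.

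Let $p$ and $p'$ be the masses of $G_1$ at $s$ and $s'$. Fix $0<\eta<p(1-\beta)/2$, and put $\kappa=1+(1-\eta)\beta/(1-\beta)$. For large $K$ define $w$ and $L$ by
\begin{equation}
\label{tune}
p'\eta\kappa(w-\lambda_*)=p(K+\lambda_*),\qquad w=(1-\eta)L-\eta K.
\end{equation}
Arm 1 yields $-K-1$ if $\theta_1<s$, yields $-K$ if $\theta_1=s$, and yields $L+1$ if $\theta_1>s'$. If $\theta_1=s'$ it yields $-K$ with probability $\eta$ and $L$ otherwise, so that $m_1(s')=w$. This family has MLR. For large $K$ its indices are as follows.
\begin{enumerate}
\item[(a)] The initial index exceeds 1. Indeed $\kappa\leq1/(1-\beta)$ gives $p'w\geq2K+O(1)$, and the prior mean is at least $p'w-K-1$.
\item[(b)] Once $L$ or $L+1$ has been seen, the index exceeds 1 forever. Once $-K-1$ has been seen, it is below $-1$.
\item[(c)] After the history $(-K,-K)$ the index is below $-1$. At a charge of $-1$ per pull, the net gain from at least one more pull is at most a positive multiple of $p(1-K)+p'\eta^2(w+1)/(1-\beta)$. This is negative by (\ref{tune}), because $\eta<1-\beta$.
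\item[(d)] After the history $(-K)$ the index equals $\lambda_*$. At charge $\lambda_*$, by (b) and (c), the best rule that pulls at least once continues forever after $L$ and stops after $-K$. Its net gain is proportional to $-p(K+\lambda_*)+p'\eta\kappa(w-\lambda_*)=0$.
\end{enumerate}
So $S^*$ starts with arm 1. After a first observation of $-K$ it tries the arms of $\mathcal{J}$ in turn, and it returns to arm 1 exactly when $B$ occurs, at stage $|\mathcal{J}|+2$. It then stays if it sees $L$, and otherwise leaves for good. After any other first observation it either never leaves arm 1 or never returns.

The expected payoff from arm 1 before it is first left is the same under $\pi$ and $\pi^\otimes$. The other arms contribute at most $1/(1-\beta)$ in absolute value. By (\ref{tune}), under $\pi$ the return to arm 1 contributes
$$\beta^{|\mathcal{J}|+1}\,(-pKb+p'\eta\kappa wb')=-\beta^{|\mathcal{J}|+1}pK(b-b')+O(1).$$
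Under $\pi^\otimes$ the same formula holds with $b=b'$. Hence $J(S^*,\pi;A_\beta)-J(S^*,\pi^\otimes;A_\beta)\to-\infty$ as $K\to\infty$, and (\ref{index}) completes the proof.
\end{proof}

\section{General discount sequences}
We now ask for which discount sequences independence is least favorable, even when the strategy is allowed to exploit the dependence.

\begin{theorem}
\label{discount}
Let $A$ be decreasing. The inequality $V(\pi;A)\geq V(\pi^\otimes;A)$ holds for every $k$, all MLR families and all priors satisfying {\rm (N)} if and only if there is $\beta\in[0,1)$ with $a_{t+1}=\beta a_t$ for all $t\geq2$.
\end{theorem}

In particular the inequality always holds for two stages, but can fail for $n\geq3$ undiscounted stages. The counterexample uses arms whose priority does not depend on the discount sequence.

\begin{lemma}
\label{priority}
Consider independent arms with finitely many possible observations and a decreasing discount sequence. Suppose one arm has just two possible observations, success and failure, and that the observations of all other arms lie in $[-M,M]$. Assume that this arm's posterior mean exceeds $M$ as long as it has had only successes, that $m(\theta)<-M$ almost surely given a failure, and that with positive probability it never fails. Then, at stages with positive discount, every optimal deterministic strategy pulls this arm until its first failure and never afterwards.
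\end{lemma}
\begin{proof}
A pull after a failure can be replaced by a pull of another arm, with the missing observation simulated, for a strict gain. So consider a strategy $S$ that makes no such pulls. Let $S'$ pull the special arm until it fails, and then pull the other arms in the order in which $S$ does. This is feasible, because by then $S'$ has seen every observation of the special arm that $S$ can use.

Score each pull by the arm's posterior mean just before it; this preserves expected payoffs. Among the first $N$ pulls, $S'$ differs from $S$ only by replacing some pulls of other arms with pulls of the special arm, which score more than $M$. So the sum of the first $N$ scores is at least as large under $S'$, on every sample path. If $S$ first leaves the special arm prematurely at stage $t$, the inequality is strict for all $N\geq t$ on the event that the arm never fails. Multiply by $a_N-a_{N+1}$ and sum over $N$. If $a_t>0$, this shows that $S'$ is strictly better.
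\end{proof}

\begin{proof}[Proof of Theorem~\ref{discount}]
Suppose $a_{t+1}=\beta a_t$ for $t\geq2$. By (\ref{cont}) we may assume $\beta>0$. Under $\pi^\otimes$ it is optimal to pull some arm $i$ first and to use the Gittins rule afterwards. The first pull has the same expected payoff under $\pi$. For the later pulls, define the charges of arm $i$ by $c^i_n=\min_{1\leq l\leq n+1}\Lambda^i_l$, and shift its observations by one. Lemma~\ref{charge} and the proof of Theorem~\ref{main} apply without further change.

Conversely, suppose there is no such $\beta$. Then for some $t\geq2$ we have $a_{t+1}>0$ and $a_{t+1}/a_t\neq a_{t+2}/a_{t+1}$. Choose $r\in(0,1)$ strictly between these two ratios. Write $b_s=\sum_{l\geq s}a_l$. We construct $t+1$ independent arms and then perturb the prior.

{\it Arms 1 and 2.} These reveal their parameters in one pull. For $j=1,2$, let $\theta_j=\ell_j\equiv1+r-1/q_j$ with probability $q_j$, and $\theta_j=1$ otherwise, where $\{q_1,q_2\}=\{1/4,1/2\}$. Then $-3<\ell_j<0$ and $E\theta_j=rq_j>0$. Put $\ell=\max\{\ell_1,\ell_2\}$.

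Suppose only these two arms are used from stage $s$ on. At stages with positive discount, an optimal strategy stays with an arm that has shown 1. After a first low value it switches at once, and after two low values it uses the larger. Starting with arm 1 then earns
$$b_s-a_s(1-rq_1)-a_{s+1}q_1(1-rq_2)-b_{s+2}q_1q_2(1-\ell).$$
Subtracting the corresponding payoff for arm 2 leaves $(q_2-q_1)(a_{s+1}-ra_s)$. Assign $q_1,q_2$ so that this is positive for $s=t$. It is then negative for $s=t+1$.

For a given optimal strategy starting at stage $s$, let $d_s$ be its expected payoff given $\theta_2=1$ minus its expected payoff given $\theta_2=\ell_2$. Then $|d_s|\leq4b_1$, and
\begin{align*}
d_t&=q_1a_{t+1}(1-\ell_2)+q_1b_{t+2}(1-\ell),\\
d_{t+1}&=a_{t+1}(1-\ell_2)+q_1a_{t+2}(1-\ell_1)+q_1b_{t+3}(1-\ell).
\end{align*}
Hence
\begin{equation}
\label{delay}
d_{t+1}-d_t\geq(1-q_1)a_{t+1}(1-\ell_2)>0.
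\end{equation}
Thus a delay of one stage makes the payoff more sensitive to arm 2.

{\it The other arms.} For small $\eta>0$, let $\theta_3$ equal $0$, $\eta$ or $1$ with probabilities $\eta$, $1-\eta-3\eta^2$ and $3\eta^2$. Arm 3 yields $K(Y-\eta-\eta^2)$, where $Y$ is ${\rm Bernoulli}(\theta_3)$. Its prior mean is $K\eta^2(1-3\eta)$, and after a failure $m_3(\theta_3)\leq-K\eta^2$. Take $K$ so large that $K\eta^2(1-3\eta)>3$. For $j=4,\ldots,t+1$, let arm $j$ be revealing, with equally likely values $-M_j$ and $4M_j$. Here $M_j$ exceeds in absolute value all observations of arms $1,\ldots,j-1$.

Call this independent prior $\pi_0$. By repeated use of Lemma~\ref{priority}, every optimal strategy tries arms $t+1,\ldots,4$ in turn and stays with the first that succeeds. With probability $2^{2-t}$ they all fail. The strategy then pulls arm 3 from stage $t-1$ until its first failure, say $D$ times. From stage $t-1+D$ it plays arms 1 and 2 optimally.

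{\it The perturbation.} Let $\phi=\eta-1\{\theta_3=0\}$ and $\psi=q_2-1\{\theta_2=\ell_2\}$. These are increasing functions of $\theta_3$ and $\theta_2$ with mean zero. For $0<\epsilon<1$, let $\pi_\epsilon$ have density $1-\epsilon\phi\psi$ with respect to $\pi_0$. It has the same marginals as $\pi_0$. It satisfies (N), because $\theta_2$ and $\theta_3$ are stochastically decreasing in each other and the remaining parameters are independent. Moreover,
$$J(S,\pi_\epsilon;A)=J(S,\pi_0;A)-\epsilon I(S),\qquad I(S)=E_{\pi_0}\Big[\phi\psi\sum_sa_sZ_s\Big].$$

Let $S$ be optimal for $\pi_0$. Only the phase with arms 1 and 2 contributes to $I(S)$, since everything earlier is independent of $\theta_2$. Put $d_\infty=0$. As $D=1$ when $\theta_3=0$,
$$I(S)=2^{2-t}q_2(1-q_2)\,E[\phi\,d_{t-1+D}]=2^{2-t}q_2(1-q_2)\,\eta\,(Ed_{t-1+D}-d_t).$$
Now $P(D=2)=\eta+O(\eta^2)$ and $P(D\geq3)=O(\eta^2)$. So
$$Ed_{t-1+D}-d_t=\eta(d_{t+1}-d_t)+O(\eta^2),$$
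uniformly over such $S$. By (\ref{delay}) we can fix $\eta$, and with it the arms, so that $I(S)>0$ for every $S$ that is optimal for $\pi_0$.

Finally, deterministic strategies form a compact metrizable space in the product topology, on which $J$ and $I$ are continuous. Suppose $V(\pi_\epsilon;A)\geq V(\pi_0;A)$ along a sequence $\epsilon\downarrow0$, and let $S_\epsilon$ be optimal for $\pi_\epsilon$. Then $I(S_\epsilon)\leq0$ and $J(S_\epsilon,\pi_0;A)\to V(\pi_0;A)$. A limit point is optimal for $\pi_0$ and has $I\leq0$, a contradiction. Thus $V(\pi_\epsilon;A)<V(\pi_0;A)$ for small $\epsilon$.
\end{proof}

For a finite undiscounted horizon and nonnegative means the failure is limited. The proof adapts the relaxation and sequential play used for independent arms by Farias and Madan (2011) and Guha and Munagala (2013).

\begin{proposition}
\label{half}
Let $A$ consist of $n$ ones followed by zeros. Suppose the arms have MLR, $m_i\geq0$ for all $i$, and $\pi$ satisfies {\rm (N)}. Then $V(\pi;A)\geq V(\pi^\otimes;A)/2$.
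\end{proposition}
\begin{proof}
Let $\varphi_i(\lambda)$ be the maximum of $E[(m_i(\theta_i)-\lambda)\tau]$ over stopping times $0\leq\tau\leq n$ of arm $i$. Let $\tau_i(\lambda)$ be the smallest maximizer, which stops as soon as the value of continuing is nonpositive. By Lemma~\ref{couple} it is an increasing function of the observations.

Under $\pi^\otimes$ the number of pulls of an arm is a randomized stopping time for that arm. Hence
$$V(\pi^\otimes;A)\leq L(\lambda)\equiv n\lambda+\sum_i\varphi_i(\lambda),\quad\lambda\in\mathbf{R}.$$
The convex function $L$ has a minimizer $\lambda_*$, and $n-\sum_iE\tau_i(\lambda)$ is a subgradient of $L$ at $\lambda$. So for $\delta>0$ we can let $\tau_i$ be $\tau_i(\lambda_*-\delta)$ or $\tau_i(\lambda_*+\delta)$, using independent coins with a common bias, in such a way that $\sum_iE\tau_i=n$. Put $\rho_i=E[m_i(\theta_i)\tau_i]$. Then $\sum_i\rho_i\to L(\lambda_*)$ as $\delta\downarrow0$.

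Play the arms in the order $1,\ldots,k$ or in the reverse order, with equal probabilities. Give arm $i$ its $\tau_i$ pulls as long as stages remain, and fill any spare stages arbitrarily. Arm $i$ receives at least $\tau_i(1-\sum_j\tau_j/n)$ pulls, where the sum is over the arms played before it. Both $m_i(\theta_i)E[\tau_i|\theta_i]$ and $E[\tau_j|\theta_j]$ are increasing, so (\ref{prod}) gives $E[m_i(\theta_i)\tau_i\tau_j]\leq\rho_iE\tau_j$ for $j\neq i$. The expected payoff under $\pi$ is therefore at least
$$\sum_i\rho_i\Big(1-\frac{1}{2n}\sum_{j\neq i}E\tau_j\Big)\geq\frac12\sum_i\rho_i.$$
Let $\delta\downarrow0$.
\end{proof}

\section{The two-armed case}
The counterexample in Theorem~\ref{discount} needs a third arm. With two arms, any decreasing discount sequence is allowed, provided (N) is strengthened to a condition that is preserved by updating. Call $\pi$ {\it reverse regular} (Karlin 1968) if it has a density $p$, relative to a product of $\sigma$-finite measures, with
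$$p(s,u)p(s',u')\leq p(s,u')p(s',u),\quad s\leq s',\ u\leq u'.$$

\begin{theorem}
\label{two}
For two MLR arms, a reverse regular prior $\pi$ and any decreasing $A$, we have $V(\pi;A)\geq V(\pi^\otimes;A)$.
\end{theorem}

Write $U(F,H;A)=V(F\otimes H;A)$. The key step is that two independent arms are substitutes. We view strategies as lattice paths, as in Mandelbaum (1986).

\begin{lemma}
\label{submod}
Let $A$ be decreasing with finitely many nonzero terms. If $F\leq_{\rm lr}F'$ and $H\leq_{\rm lr}H'$, then
$$U(F,H;A)+U(F',H';A)\leq U(F',H;A)+U(F,H';A).$$
\end{lemma}
\begin{proof}
Apply Lemma~\ref{couple} to the two arms, with independent sequences of uniform variables. Let $\mathcal{G}_{ij}$ be generated by the first $i$ uniforms of arm 1 and the first $j$ of arm 2. A strategy is a path in the lattice of pull counts whose step from $(i,j)$ is $\mathcal{G}_{ij}$-measurable. Showing the uniforms to the experimenter changes none of the four values, because the pair of posteriors remains a controlled Markov chain.

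Let $B(i)$ and $B'(i)$ be the sums of the posterior means before the first $i$ pulls of arm 1, under $F$ and $F'$. Define $C(j)$ and $C'(j)$ likewise for arm 2. Then $B'-B$ and $C'-C$ are increasing. A strategy that pulls arm 1 a total of $I_t$ times in the first $t$ stages earns, under $(F,H)$,
\begin{equation}
\label{abel}
\sum_t(a_t-a_{t+1})\,E[B(I_t)+C(t-I_t)].
\end{equation}

Let $I$ and $I'$ be optimal for $(F,H)$ and $(F',H')$. The event $\{I_{i+j+1}>i\}$ says that the path leaves the rectangle $[0,i]\times[0,j]$ by a pull of arm 1, so it belongs to $\mathcal{G}_{ij}$. The same is true for $I'$. Taking unions and intersections of these events shows that $I^+=\max\{I,I'\}$ and $I^-=\min\{I,I'\}$ are strategies. On every sample path,
\begin{align*}
B(I_t)+B'(I'_t)&\leq B'(I^+_t)+B(I^-_t),\\
C(t-I_t)+C'(t-I'_t)&\leq C(t-I^+_t)+C'(t-I^-_t).
\end{align*}
Use $I^+$ for $(F',H)$ and $I^-$ for $(F,H')$, and apply (\ref{abel}).
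\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
By (\ref{cont}) we may assume that $A$ has finitely many nonzero terms, and use induction on their number. With one term the two values are equal. Let $A^1=(a_2,a_3,\ldots)$, and suppose without loss of generality that arm 1 is an optimal first pull under $\pi^\otimes$.

After observing $x$ on arm 1, the posterior $\pi^x$ is again reverse regular. Its first marginal $G_1^x$ is the same as it would be under $\pi^\otimes$, and increases with $x$ in $\leq_{\rm lr}$. Its second marginal $G_2^x$ has density proportional to $\int f_1(x|s)p(s,u)\,{\rm d}s$, where ${\rm d}s$ is the dominating measure for $\theta_1$. By the basic composition formula (Karlin 1968), $G_2^x$ decreases with $x$ in $\leq_{\rm lr}$.

Let $X$ and $\tilde X$ be independent copies of the first observation. Then
\begin{align*}
EV(\pi^X;A^1)&\geq EU(G_1^X,G_2^X;A^1)\\
&\geq EU(G_1^X,G_2^{\tilde X};A^1)\\
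&\geq EU(G_1^X,G_2;A^1).
\end{align*}
The first inequality is the induction hypothesis. The second follows by taking expectations in
$$U(G_1^X,G_2^X;A^1)+U(G_1^{\tilde X},G_2^{\tilde X};A^1)\geq U(G_1^X,G_2^{\tilde X};A^1)+U(G_1^{\tilde X},G_2^X;A^1),$$
which is Lemma~\ref{submod}. The third holds because $U$, a supremum of linear functionals of its second argument, is convex in it, and $G_2^{\tilde X}$ averages to $G_2$. Adding $a_1EX$ to both ends gives $V(\pi;A)\geq V(\pi^\otimes;A)$.
\end{proof}

\section{Normal bandits with two arms}
For two normal arms one can compare two dependent priors with each other, and the discount sequence need not be decreasing. Let observations be ${\rm N}(\theta_i,1)$. Let the prior be normal with means $\mu_1,\mu_2$, variances $v_1,v_2>0$ and covariance $c$, where $c^2<v_1v_2$. Denote the value by $V_{\rm N}(c)$.

\begin{theorem}
\label{normal}
For all means and every discount sequence, $V_{\rm N}(c)$ decreases in $c$ on the range $c\leq\min\{v_1,v_2\}$. The range is sharp: if $\min\{v_1,v_2\}\leq c<\tilde c$, then $V_{\rm N}(c)<V_{\rm N}(\tilde c)$ for some means and $A=(1,1,0,\ldots)$.
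\end{theorem}
\begin{proof}
Let $\Sigma$ be the prior covariance matrix and $e=(1,-1)^\top$. For pull counts $n=(n_1,n_2)$ put $D={\rm diag}(n_1,n_2)$. The variance of $\theta_1-\theta_2$ explained by these pulls is
$$W(n)=e^\top\{\Sigma-(\Sigma^{-1}+D)^{-1}\}e.$$
Differentiation gives $\partial W/\partial c=-2(1-yz)$, where $(y,-z)^\top=(I+D\Sigma)^{-1}e$. Explicitly,
$$y=\frac{1+n_2v_2+n_1c}{\Gamma},\qquad z=\frac{1+n_1v_1+n_2c}{\Gamma},$$
with $\Gamma=1+n_1v_1+n_2v_2+n_1n_2(v_1v_2-c^2)$. If $c\leq\min\{v_1,v_2\}$ then $y,z\leq1$. They are not both negative, since that would require $n_1|c|>n_2v_2$ and $n_2|c|>n_1v_1$. Hence $yz\leq1$, and $W(n)$ decreases in $c$ for every $n$.

Let $d$ be the posterior mean of $\theta_1-\theta_2$. The expected payoff is $\mu_2\sum_ta_t$ plus the expected discounted sum of $d$ over the pulls of arm 1. By (\ref{cont}) we may assume a finite horizon. Let $Z$ be standard normal, and let $n^i$ be $n$ with its $i$th entry raised by one. The optimal value of the remaining sum satisfies
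$$u(d,n)=\max_{i=1,2}\Big\{a_{n_1+n_2+1}\,d\,1\{i=1\}+Eu\big(d+\sqrt{W(n^i)-W(n)}\,Z,\ n^i\big)\Big\}.$$
Let tildes refer to a covariance $\tilde c$ with $c<\tilde c\leq\min\{v_1,v_2\}$. We claim that
\begin{equation}
\label{ahead}
Eu\Big(d+\sqrt{W(n)-\tilde W(n)}\,Z,\ n\Big)\geq\tilde u(d,n).
\end{equation}
Both sides vanish at the horizon. For the backward induction step, move the expectation inside the maximum. The total variance added to $d$ in the $i$th term is then
$$W(n^i)-\tilde W(n)=\{\tilde W(n^i)-\tilde W(n)\}+\{W(n^i)-\tilde W(n^i)\}.$$
Applying (\ref{ahead}) at $n^i$ to the second summand leaves the $i$th term of the recursion for $\tilde u$. This proves the claim, and $n=(0,0)$ gives $V_{\rm N}(c)\geq V_{\rm N}(\tilde c)$.

For sharpness, assume $v_1\leq c<\tilde c$ and take $\mu_1-\mu_2$ large. Starting with arm 2 earns at most $\mu_2+E\max\{\theta_1,\theta_2\}<2\mu_1$, so arm 1 is the optimal first pull under both priors. Thus
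$$V_{\rm N}(c)=2\mu_1+E\max\Big\{0,\ \mu_2-\mu_1+\frac{c-v_1}{\sqrt{1+v_1}}\,Z\Big\},$$
and likewise for $\tilde c$. The right side is strictly larger at $\tilde c$.
\end{proof}

When $v_1=v_2$, Theorem~\ref{normal} gives monotonicity over all correlations, just as in Slepian's inequality. When $c>v_1$, a high observation on arm 1 is even better news about arm 2, and stronger correlation can help.

\section{Discussion}
Theorem~\ref{main} shows what the Gittins rule guarantees under negative dependence. It does not bound the further gain available to a strategy that exploits the dependence, and such a bound would be of interest.

Two questions about normal priors are also left open. The counterexample in Theorem~\ref{discount} uses discrete priors, so Corollary~\ref{slepian} may still hold for $k\geq3$ arms and a finite undiscounted horizon. We also do not know whether, for $k\geq3$ and geometric discounting, the value decreases in each covariance throughout the region where all covariances are nonpositive. Our proofs compare a dependent prior with an independent one, where the charges are exactly fair, and they do not settle either question.

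\begin{thebibliography}{99}
\bibitem{bss} Block, H. W., Savits, T. H. and Shaked, M. (1985). A concept of negative dependence using stochastic ordering. {\it Statist. Probab. Lett.} {\bf 3}, 81--86.
\bibitem{fm} Farias, V. F. and Madan, R. (2011). The irrevocable multiarmed bandit problem. {\it Oper. Res.} {\bf 59}, 383--399.
\bibitem{f} Feldman, D. (1962). Contributions to the ``two-armed bandit'' problem. {\it Ann. Math. Statist.} {\bf 33}, 847--856.
\bibitem{g} Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. {\it J. Roy. Statist. Soc. B} {\bf 41}, 148--177.
\bibitem{gj} Gittins, J. C. and Jones, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In {\it Progress in Statistics}, 241--266. North-Holland, Amsterdam.
\bibitem{gw} Gittins, J. C. and Wang, Y.-G. (1992). The learning component of dynamic allocation indices. {\it Ann. Statist.} {\bf 20}, 1625--1636.
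\bibitem{gm} Guha, S. and Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.
\bibitem{h} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} {\bf 58}, 13--30.
\bibitem{ka} Karlin, S. (1968). {\it Total Positivity}. Stanford University Press.
\bibitem{ke} Keener, R. (1985). Further contributions to the ``two-armed bandit'' problem. {\it Ann. Statist.} {\bf 13}, 418--422.
\bibitem{m} Mandelbaum, A. (1986). Discrete multi-armed bandits and multi-parameter processes. {\it Probab. Theory Related Fields} {\bf 71}, 129--147.
\bibitem{pca} Pandey, S., Chakrabarti, D. and Agarwal, D. (2007). Multi-armed bandit problems with dependent arms. In {\it Proc. 24th International Conference on Machine Learning}, 721--728.
\bibitem{qs} Qiu, F. and Singla, S. (2022). Submodular dominance and applications. In {\it Proc. APPROX/RANDOM 2022}.
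\bibitem{rs} Rinott, Y. and Samuel-Cahn, E. (1987). Comparisons of optimal stopping values and prophet inequalities for negatively dependent random variables. {\it Ann. Statist.} {\bf 15}, 1482--1490.
\bibitem{r} Rodman, L. (1978). On the many-armed bandit problem. {\it Ann. Probab.} {\bf 6}, 491--498.
\bibitem{rpf} Ryzhov, I. O., Powell, W. B. and Frazier, P. I. (2012). The knowledge gradient algorithm for a general class of online learning problems. {\it Oper. Res.} {\bf 60}, 180--195.
\bibitem{s} Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. {\it Bell System Tech. J.} {\bf 41}, 463--501.
\bibitem{vwb} Varaiya, P., Walrand, J. and Buyukkoc, C. (1985). Extensions of the multiarmed bandit problem: the discounted case. {\it IEEE Trans. Automat. Control} {\bf 30}, 426--439.
\bibitem{v} Vitale, R. A. (2000). Some comparisons for Gaussian processes. arXiv:math/0011093.
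\bibitem{we} Weber, R. (1992). On the Gittins index for multiarmed bandits. {\it Ann. Appl. Probab.} {\bf 2}, 1024--1033.
\bibitem{wh} Whittle, P. (1980). Multi-armed bandits and the Gittins index. {\it J. Roy. Statist. Soc. B} {\bf 42}, 143--149.
\bibitem{y} Yu, Y. (2011). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
\end{thebibliography}

\end{document}
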